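# Max-Rényi radii and the exact strong converse prefactor of constrained classical-quantum channel coding above the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi and Ogawa determined the strong converse exponent of a classical-quantum channel for constant composition codes and for codes with a cost constraint. Above a critical rate their exponent equals $R-\chi_\infty$, where $\chi_\infty$ is a weighted max-Rényi radius. We determine how far the resulting bound on the success probability can be improved. For every channel with finite input alphabet and finite-dimensional output, and every rate $R$ strictly above the critical rate, the optimal success probability is
$$
\Theta\big(n^{-\kappa}\,e^{-n(R-\chi_\infty)}\big),
$$
with $\kappa$ given by a single-letter determinant formula. For constant compositions converging at speed $O(1/n)$, the possible values of $\kappa$ are exactly the non-negative multiples of $1/4$, while classical channels give only multiples of $1/2$. Under one per-codeword cost constraint, with threshold above the minimal cost, classical channels give only $0$ and $1/2$, while the set of values for classical-quantum channels is exactly
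$$
\big(\mathbb Q\cap[0,\tfrac14]\big)\cup\{\tfrac12\}.
$$

## I. Introduction

A classical-quantum channel $W$ assigns a quantum state $W_x$ to each letter $x$ of an alphabet $\mathcal X$, and assigns to a word the tensor product of the states of its letters. When messages are sent at a rate $R$ above capacity, the probability of correct decoding decays exponentially in the block length $n$. The slowest possible decay rate is the strong converse exponent. It was found by Dueck and Körner [8] for classical channels (see also [7]), and by Mosonyi and Ogawa [14] for classical-quantum channels.

In [15], Mosonyi and Ogawa treated two constraints on the codewords: a fixed composition, and an upper bound on an additive cost. In both cases the exponent is
$$
\mathrm{sc}(R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,[R-\chi_\alpha],\qquad
\chi_\alpha:=\sup_{Q\in\mathcal P}\ \min_{\sigma}\sum_x Q(x)D^*_\alpha(W_x\|\sigma).
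\tag{I.1}
$$
Here $\mathcal P$ is the set of input distributions allowed by the constraint, and $D_\alpha^*$ is the sandwiched Rényi divergence. From a critical rate $R_{\rm cr}$ on, the exponent is $R-\chi_\infty$. In this range the converse of [15], obtained by Nagaoka's method [17] (see also [4,5]), bounds the success probability of a code with $M$ messages by $O(e^{n\chi_\infty}/M)$. The codes of [15] attain this bound up to a factor $e^{o(n)}$.

We ask for the true size of this factor. The closest earlier result we know is due to Cheng and Nakiboğlu [6]. For classical constant composition codes at rates between $\chi_1$ and $R_{\rm cr}$, they strengthened the converse by a factor $n^{-(1-\mathrm{sc}'(R))/2}$. For $R\ge R_{\rm cr}$ their bound [6, Theorem 2] has no polynomial factor. On the quantum side, Llorens, Sentís and Muñoz-Tapia [13] studied the discrimination of all words of a fixed composition over two pure states.

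Our main result is that for every channel with finite input alphabet and finite-dimensional output, under either constraint (as specified in Section II), and for every $R>R_{\rm cr}$, the optimal success probability satisfies
$$
P_s^*(n,M)\asymp n^{-\kappa}\,\frac{e^{n\chi_\infty}}{M},\qquad\text{uniformly in } M\ge e^{nR}.
\tag{I.2}
$$
We give a formula for $\kappa$, and determine all the values it takes:

| constraint | classical channels | classical-quantum channels |
|---|---|---|
| constant composition | $0,\frac12,1,\frac32,\dots$ | $0,\frac14,\frac12,\frac34,\dots$ |
| one cost constraint | $0,\ \frac12$ | every rational in $[0,\frac14]$, and $\frac12$ |

In classical refined asymptotics the prefactor is typically decided by a finite case distinction, such as that between singular and non-singular channels [1]. The last entry of the table shows that no finite list of powers suffices here. Every rational in $(0,1/4]$ occurs already for channels with invertible outputs and costs in $\{0,1,2\}$.

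The mechanism can be described informally as follows. If the receiver has an observable that estimates a constrained quantity with small variance, then the outputs of admissible words occupy only a thin part of the output space, and fewer words can be distinguished. The sender can increase this variance, but only by moving the relevant average output state a distance $O(n^{-1/2})$ from the max-Rényi center. For classical channels this never changes the order of the variance. For quantum channels the gain is governed by a perturbed semidefinite feasibility problem, and such problems can have fractional Hölder exponents, as in Sturm's work on error bounds [18].

Section II fixes the setting. Section III introduces the center and the quadratic forms that appear in our formula. In Section IV.A we prove the formula, and in Sections IV.B and IV.C we evaluate it for the two constraints. The appendices contain two technical lemmas and the identification of the critical rate. We do not treat rates $R\le R_{\rm cr}$, and we do not determine the constants in (I.2).

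## II. Preliminaries

Throughout, $\mathcal X$ is a finite set with at least two elements, $\mathcal H$ is a finite-dimensional Hilbert space, and $W_x$, $x\in\mathcal X$, are states on $\mathcal H$. By restricting $\mathcal H$, we assume that $\sum_xW_x$ is invertible. The channel is *classical* if the $W_x$ commute.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\{X\ge t\}$ for a spectral projection. The von Neumann entropy is $S$, and the relative entropy is $D$. We use
$$
D^*_\alpha(\varrho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\varrho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad
D^*_\infty(\varrho\|\sigma)=\log\inf\{t:\varrho\le t\sigma\}.
$$
On states, $D^*_\alpha$ is non-decreasing in $\alpha$ [16]. For operators $(X_x)_{x\in\mathcal X}$ and a word $\underline x\in\mathcal X^n$, we put $X_{\underline x}:=X_{x_1}\otimes\dots\otimes X_{x_n}$. Quadratic forms on a Euclidean space are identified with symmetric operators. The determinant on the zero space is $1$.

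Each constraint is described by a set $\mathcal A_n\subseteq\mathcal X^n$ of admissible words, a set $\mathcal P$ of distributions, a map $g$ from $\mathcal X$ to a Euclidean space $\mathbb V$ of dimension $r$, and a cone $\Lambda\subseteq\mathbb V$. We write $g(\underline x):=\sum_ig(x_i)$.

**(CC) Constant composition.** We are given a strictly positive distribution $P$ and $n$-types $P_n$ with $\|P_n-P\|_1=O(1/n)$. The set $\mathcal A_n$ consists of the words of type $P_n$, and
$$
\mathcal P=\{P\},\qquad g(x)=\delta_x-P,\qquad \mathbb V=\Lambda=\Big\{a\in\mathbb R^{\mathcal X}:\sum_xa(x)=0\Big\}.
$$
Note that $g(\underline x)=O(1)$ on $\mathcal A_n$.

**(CO) Cost.** We are given $\gamma:\mathcal X\to\mathbb R$ and a threshold $c>\min\gamma$. Here $g=\gamma-c$, $\mathbb V=\mathbb R$, $\Lambda=[0,\infty)$, and
$$
\mathcal A_n=\{\underline x:g(\underline x)\le0\},\qquad\mathcal P=\{Q:\mathbb E_Qg\le0\}.
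$$
In [15] the cost constraint is strict and asymptotic. To speak of a prefactor we must impose it at each $n$. This leaves the exponent unchanged. Indeed, the weighted radius in (I.1) is concave in $Q$, so $\chi_\alpha$ is the same, and the converse in [15, Appendix B] applies without change.

A code consists of words $\underline x_1,\dots,\underline x_M\in\mathcal A_n$, not necessarily distinct, and a POVM $(D_m)_{m=1}^M$. We define
$$
P_s^*(n,M):=\max_{\text{codes}}\ \frac1M\sum_{m=1}^M\operatorname{Tr}W_{\underline x_m}D_m .
$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to all sufficiently large $n$. Their constants may depend on the channel, the constraint and $R$, but not on $n$, $M$ or the code.

We use the minimax theorem [10] for a convex-concave function on a product of convex sets, where one set is compact and the function is continuous in that variable. We also use the duality [20]
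$$
\max_{\text{POVM }(E_i)}\sum_i\operatorname{Tr}X_iE_i=\min\{\operatorname{Tr}Y:\ Y\ge X_i\text{ for all }i\},\qquad X_i\ge0.
\tag{II.1}
$$
The next two lemmas are proved in Appendices A and B.

**Lemma II.1.** *Let $0\le A\le I$, and let $\Theta$ be the projection onto $\ker(I-A)$. There are $\delta_0,K>0$, depending only on $A$, with the following property. If $y\in[0,1]$, $Y$ is self-adjoint with $\|Y\|\le y$, and $Z$ satisfies*
$$
\|Z\|\le\delta_0,\qquad\Theta Z\Theta=0,\qquad\Theta(Z^*Z+ZZ^*)\Theta\le\delta_0\,\Theta(Y+y^2I)\Theta,
$$
*then $\|e^Ze^{-Y}A^{1/2}\|^2\le1+Ky^2$.*

**Lemma II.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in $\mathbb R^k$ with $|\xi_i|\le K$, mean $\mu$ and covariance $\Sigma$. Put $H=I+n\Sigma$. Then*
$$
\Pr\big[|\xi_1+\dots+\xi_n|\le K\big]\le K'\,(\det H)^{-1/2}\exp\big(-|H^{-1/2}n\mu|\big),
$$
*where $K'$ depends only on $k$ and $K$.*

## III. The max-Rényi center

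### A. Centers and the critical rate

Consider a state $\sigma$, a vector $\lambda\in\Lambda$ and a number $h$ such that
$$
W_x\le e^{\ell(x)}\sigma\quad\text{for all }x,\qquad\text{where }\ \ell(x):=h+\langle\lambda,g(x)\rangle .
$$
Then $\sigma$ is invertible. Put
$$
A_x:=e^{-\ell(x)}\sigma^{-1/2}W_x\sigma^{-1/2}\le I,
$$
and let $\Theta_x$ be the projection onto $\ker(I-A_x)$.

Let $\mathcal F$ be the compact convex set of families $\tau=(\tau_x)_{x\in\mathcal X}$ with $\tau_x=\Theta_x\tau_x\Theta_x\ge0$ and total trace $1$. Write $P_\tau(x):=\operatorname{Tr}\tau_x$ and $\bar\tau:=\sum_x\tau_x$, and let $\mathbb E_\tau$ denote expectation under $P_\tau$. Define
$$
\mathcal T:=\{\tau\in\mathcal F:\ P_\tau\in\mathcal P,\ \langle\lambda,\mathbb E_\tau g\rangle=0\},\qquad
\mathcal T_\varepsilon:=\{\tau\in\mathcal T:\ \|\bar\tau-\sigma\|_1\le\varepsilon\}.
$$
We call $(\sigma,\lambda,h)$ a *center* if $\mathcal T_0\ne\emptyset$.

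**Lemma III.1.** *A center exists, and every center has $h=\chi_\infty$. If the $W_x$ are diagonal, there is a center with diagonal $\sigma$.*

**Proof.** The function
$$
\Phi(\lambda):=\max_{\text{POVM }(E_x)}\sum_xe^{-\langle\lambda,g(x)\rangle}\operatorname{Tr}W_xE_x
$$
is convex. It is at least $\max_xe^{-\langle\lambda,g(x)\rangle}$, so it attains its minimum over $\Lambda$ at some $\lambda$. Put $h=\log\Phi(\lambda)$. By (II.1) there is a state $\sigma$ with $W_x\le e^{\ell(x)}\sigma$ for all $x$. If the $W_x$ are diagonal, we may replace $\sigma$ by its diagonal part.

For an optimal POVM, complementary slackness gives $(\sigma-e^{-\ell(x)}W_x)E_x=0$. Hence $\tau_x:=\sigma^{1/2}E_x\sigma^{1/2}$ defines an element of $\mathcal F$ with $\bar\tau=\sigma$ and $P_\tau(x)=e^{-\ell(x)}\operatorname{Tr}W_xE_x$. By Danskin's theorem [2, Proposition B.25], the subdifferential of $\Phi$ at $\lambda$ is the convex hull of the vectors $-e^h\mathbb E_\tau g$ obtained in this way. These vectors already form a convex set. Since $\lambda$ is a minimizer, one such $\tau$ satisfies $\mathbb E_\tau g=0$, or satisfies $\mathbb E_\tau g\le0$ if we are in case (CO) with $\lambda=0$. Thus $\tau\in\mathcal T_0$.

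Now take any center. For $Q\in\mathcal P$ we have $\sum_xQ(x)D_\infty^*(W_x\|\sigma)\le\mathbb E_Q\ell\le h$, so $\chi_\infty\le h$. Conversely, let $\tau\in\mathcal T_0$ and $E_x:=\sigma^{-1/2}\tau_x\sigma^{-1/2}$. For a state $\sigma'$, put $d(x):=D^*_\infty(W_x\|\sigma')$. Then
$$
1=\sum_x\operatorname{Tr}\sigma'E_x\ge\sum_xe^{-d(x)}\operatorname{Tr}W_xE_x=\mathbb E_\tau e^{\ell-d}\ge e^{h-\mathbb E_\tau d}.
$$
Hence $\mathbb E_\tau d\ge h$ for every $\sigma'$, and $\chi_\infty\ge h$. $\square$

We fix a center from now on, and define
$$
R_{\rm cr}:=\min_{\tau\in\mathcal T_0}\ \sum_xD\big(\tau_x\,\|\,P_\tau(x)\sigma\big).
\tag{III.1}
$$
This is the Holevo quantity of an ensemble, so $R_{\rm cr}\le\log\min\{|\mathcal X|,\dim\mathcal H\}$. The following statement justifies the name. It is proved in Appendix C and is not used in Section IV.

**Proposition III.2.** *We have $\mathrm{sc}(R)=R-\chi_\infty$ if and only if $R\ge R_{\rm cr}$.*

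### B. Unbiased observables

In case (CO), we call the constraint *binding* if $\lambda>0$ and $\mathbb E_\tau g^2>0$ for some $\tau\in\mathcal T_0$. In case (CC), we always call it binding.

Assume that the constraint is binding. Then $\mathcal T=\{\tau\in\mathcal F:\mathbb E_\tau g=0\}$, and we can fix:

- $\tau^1\in\mathcal T_0$ such that $g$ has non-singular covariance on $\mathbb V$ under $P_{\tau^1}$;
- $\tau^+\in\mathcal T$ such that $\tau_x^+$ has support $\Theta_x$ for every $x$.

For $\tau^+$ one takes suitable positive multiples of the $\Theta_x$. In case (CO) this is possible because $g$ takes both signs on $\{x:\Theta_x\neq0\}$.

Define the real vector space
$$
\mathcal N:=\big\{C=C^*:\ \text{for some }a\in\mathbb V,\ \ \Theta_xC\Theta_x=\langle a,g(x)\rangle\Theta_x\ \text{ for all }x\big\},
$$
with the Hilbert–Schmidt inner product. The vector $a=a_C$ is unique, by the existence of $\tau^1$, and it is linear in $C$. On states supported in $\Theta_x$, measuring $C$ gives an unbiased estimate of $\langle a_C,g(x)\rangle$. Pairing with an element of $\mathcal T_0$ gives $\operatorname{Tr}\sigma C=0$ for $C\in\mathcal N$. In particular, $I\notin\mathcal N$.

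For $\tau\in\mathcal T$, the mean square error of this estimate is
$$
w_\tau(C):=\sum_x\operatorname{Tr}\tau_x\big(C-\langle a_C,g(x)\rangle I\big)^2=\operatorname{Tr}\bar\tau C^2-\mathbb E_\tau\langle a_C,g\rangle^2 .
\tag{III.2}
$$
It is a positive semi-definite quadratic form on $\mathcal N$, and it is affine in $\tau$. We put
$$
\Delta_n:=\max_{\tau\in\mathcal T_{1/\sqrt n}}\ \det\Big(w_\tau+\frac1n\,\mathrm{id}\Big)^{1/2}.
\tag{III.3}
$$
If the constraint is not binding, we put $\Delta_n:=1$. In all cases $\Delta_n\lesssim1$, and $1/\Delta_n$ grows at most polynomially.

## IV. The strong converse prefactor

### A. The main result

**Theorem IV.1.** *In both cases (CC) and (CO), for every $R>R_{\rm cr}$,*
$$
P_s^*(n,M)\asymp\Delta_n\,\frac{e^{n\chi_\infty}}M,\qquad\text{uniformly in }M\ge e^{nR}.
$$

The optimality part is Proposition IV.2, and the achievability part is Proposition IV.5. In this subsection we write $\varepsilon:=n^{-1/2}$ and $\sigma_n:=\sigma^{\otimes n}$. We have
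$$
W_{\underline x}=e^{n\chi_\infty}X_{\underline x}X_{\underline x}^*,\qquad X_x:=e^{\langle\lambda,g(x)\rangle/2}\sigma^{1/2}A_x^{1/2}.
\tag{IV.1}
$$

**Proposition IV.2.** *Uniformly in $M\ge1$, we have $MP_s^*(n,M)\lesssim\Delta_ne^{n\chi_\infty}$.*

**Proof.** On $\mathcal A_n$, the quantity $\langle\lambda,g(\underline x)\rangle$ is bounded above, so $W_{\underline x}\lesssim e^{n\chi_\infty}\sigma_n$. This proves the claim if the constraint is not binding or if $\mathcal N=\{0\}$. Assume therefore that it is binding and that $s:=\dim\mathcal N\ge1$.

*Step 1: a dual certificate.* Let $\tau^*$ attain the maximum in (III.3). Let $C_1,\dots,C_s$ be orthogonal eigenvectors of $w_{\tau^*}$, normalized by $w_{\tau^*}(C_i)+\|C_i\|_2^2/n=1$. Then
$$
\|C_i\|_2\le\sqrt n,\qquad\prod_{i=1}^s\|C_i\|_2^{-1}=\Delta_n .
\tag{IV.2}
$$
As in the Kiefer–Wolfowitz theorem [12], we differentiate the logarithm of the determinant along the segment from $\tau^*$ to any $\tau\in\mathcal T_\varepsilon$. This gives $\sum_iw_\tau(C_i)\le\sum_iw_{\tau^*}(C_i)\le s$. With
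$$
G_x:=\sum_i\big(C_i-\langle a_{C_i},g(x)\rangle I\big)^2,
$$
the inequality can be written as
$$
\sup_{\tau\in\mathcal F}\ \inf_{B=B^*,\ b\in\mathbb V}\Big\{\sum_x\operatorname{Tr}\tau_xG_x+\langle b,\mathbb E_\tau g\rangle+\operatorname{Tr}(\sigma-\bar\tau)B+\varepsilon\|B\|\Big\}\le s,
$$
because the infimum is $-\infty$ unless $\tau\in\mathcal T_\varepsilon$.

By the minimax theorem, there are $B$ and $b$ for which the expression in braces is at most $s+1$ on all of $\mathcal F$. Inserting an element of $\mathcal T_0$ gives $\varepsilon\|B\|\le s+1$. After subtracting $(\operatorname{Tr}\sigma B)I$ from $B$, we have
$$
\operatorname{Tr}\sigma B=0,\qquad\|B\|\lesssim\sqrt n,\qquad
\Theta_xG_x\Theta_x\le\Theta_x\big(B-\langle b,g(x)\rangle I+(s+1)I\big)\Theta_x .
\tag{IV.3}
$$
In particular, $\langle b,g(x)\rangle\le O(\sqrt n)$ whenever $\Theta_x\ne0$. Under $P_{\tau^1}$, the vector $g$ has mean zero and non-singular covariance. Therefore $|b|\lesssim\sqrt n$.

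*Step 2: a bound on a polydisc.* Let $\delta>0$ be a sufficiently small constant, independent of $n$. For $\zeta\in\mathbb C^s$ with all $|\zeta_i|\le2\delta$, put
$$
C(\zeta):=\sum_i\zeta_iC_i,\qquad a(\zeta):=\sum_i\zeta_ia_{C_i},\qquad U_\zeta:=e^{\mathrm i\varepsilon C(\zeta)} .
$$
Extend $\langle\cdot,\cdot\rangle$ bilinearly, and for a letter $x$ let
$$
Z:=\mathrm i\varepsilon\big(C(\zeta)-\langle a(\zeta),g(x)\rangle I\big),\qquad Y:=\frac1n\big(B-\langle b,g(x)\rangle I\big).
$$
Then $\Theta_xZ\Theta_x=0$, $\|Z\|=O(\delta)$ and $\|Y\|=O(\varepsilon)$. The Cauchy–Schwarz inequality gives $Z^*Z+ZZ^*\le8s\delta^2G_x/n$. By (IV.3), Lemma II.1 applies with $y$ a constant multiple of $\varepsilon$. It yields $\|e^Ze^{-Y}A_x^{1/2}\|\le1+O(1/n)$.

Consider the operator-valued analytic function
$$
F(\underline x,\zeta):=e^{\langle\lambda,g(\underline x)\rangle/2}\,\big(U_\zeta e^{-B/n}\big)^{\otimes n}A_{\underline x}^{1/2}.
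$$
Taking tensor products of the single-letter bounds gives
$$
\|F(\underline x,\zeta)\|\lesssim\exp\Big(\tfrac12\langle\lambda,g(\underline x)\rangle+O(\delta+\varepsilon)\,|g(\underline x)|\Big).
$$
For $\underline x\in\mathcal A_n$ this is $O(1)$. In case (CC), the reason is that $g(\underline x)=O(1)$. In case (CO), we have $\langle\lambda,g(\underline x)\rangle=-\lambda|g(\underline x)|$ with $\lambda>0$, and $\delta$ is small. Cauchy's estimates now give
$$
F(\underline x,\zeta)=\sum_{k\in\mathbb N_0^s}(\zeta/\delta)^kF_k(\underline x),\qquad\|F_k(\underline x)\|\lesssim2^{-|k|},
$$
uniformly in $\underline x\in\mathcal A_n$ and in the multi-index $k$.

*Step 3: averaging.* For real $t\in[-\delta,\delta]^s$, the operator $U_t$ is unitary, and
$$
X_{\underline x}=\big(\sigma^{1/2}e^{B/n}U_t^*\big)^{\otimes n}F(\underline x,t).
$$
Averaging over $t$ uniform in this cube, we obtain
$$
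X_{\underline x}=\sum_kN_kF_k(\underline x),\qquad N_k:=\mathbb E_t\Big[(t/\delta)^k\big(\sigma^{1/2}e^{B/n}U_t^*\big)^{\otimes n}\Big].
$$
The operators $N_k$ do not depend on the word. For any code, Minkowski's inequality and $\sum_mD_m=I$ give
$$
\Big(\sum_m\|D_m^{1/2}X_{\underline x_m}\|_2^2\Big)^{1/2}
\lesssim\sum_k2^{-|k|}\Big(\sum_m\|D_m^{1/2}N_k\|_2^2\Big)^{1/2}\lesssim\sup_k\|N_k\|_2 .
$$
By (IV.1), it remains to show that $\|N_k\|_2^2\lesssim\Delta_n$ uniformly in $k$.

*Step 4: almost orthogonality.* Put $\sigma':=e^{B/n}\sigma e^{B/n}$. By (IV.3), $\operatorname{Tr}\sigma'=1+O(1/n)$ and $\sigma'\gtrsim I$. For independent uniform $t,t'$,
$$
\|N_k\|_2^2\le\mathbb E_{t,t'}\big|\operatorname{Tr}U_t\sigma'U_{t'}^*\big|^n .
$$
Let $\phi=O(\delta)$ be the argument of this trace. The exponential map is bi-Lipschitz near $0$, and $I\notin\mathcal N$. Hence
$$
\begin{aligned}
\operatorname{Tr}\sigma'-\big|\operatorname{Tr}U_t\sigma'U_{t'}^*\big|
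&=\tfrac12\big\|(U_t-e^{\mathrm i\phi}U_{t'})\sigma'^{1/2}\big\|_2^2\\
&\gtrsim\|\varepsilon C(t-t')-\phi I\|_2^2\ \gtrsim\ \frac1n\|C(t-t')\|_2^2 .
\end{aligned}
$$
The $C_i$ are orthogonal, so for some constant $c_0>0$,
$$
\|N_k\|_2^2\lesssim\mathbb E_{t,t'}\exp\Big(-c_0\sum_i(t_i-t'_i)^2\|C_i\|_2^2\Big)\lesssim\prod_i\|C_i\|_2^{-1}.
$$
By (IV.2), the right-hand side is $\Delta_n$. $\square$

We turn to achievability. For $X\ge0$ on $\mathcal H^{\otimes n}$, let
$$
Q_2(X):=\|\sigma_n^{-1/4}X\sigma_n^{-1/4}\|_2^2 .
$$
This is monotone in $X$. The decoder in the next lemma is a weighted square-root measurement (cf. [19]).

**Lemma IV.3.** *Let $\varrho_m\ge0$ be supported in $\Theta_{\underline x_m}$, and assume that $\varrho:=\sum_{m=1}^M\varrho_m$ has trace at most $1$. Let $\Pi$ be a projection commuting with $\sigma_n$. Then there is a POVM with*
$$
\sum_m\operatorname{Tr}D_m\,\sigma_n^{1/2}\Theta_{\underline x_m}\sigma_n^{1/2}\ \ge\ \frac{(\operatorname{Tr}\Pi\varrho)^3}{Q_2(\Pi\varrho\Pi)},
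$$
*where $0/0:=0$.*

**Proof.** Let $Y=[\varrho_1^{1/2},\dots,\varrho_M^{1/2}]$ be a block row, so that $YY^*=\varrho$. The polar decomposition gives a contraction $[K_1,\dots,K_M]$ with
$$
\|\sigma_n^{1/2}Y\|_1=\sum_m\operatorname{Tr}K_m^*\sigma_n^{1/2}\Theta_{\underline x_m}\varrho_m^{1/2}.
$$
Choose a POVM with $D_m\ge K_mK_m^*$. By Cauchy–Schwarz, the left-hand side of the claim is at least $\|\sigma_n^{1/2}Y\|_1^2\ge\|\sigma_n^{1/2}\Pi Y\|_1^2$. Put $t=\operatorname{Tr}\Pi\varrho$, which we may assume positive, and $\varrho'=\Pi\varrho\Pi/t$. Then
$$
\|\sigma_n^{1/2}\Pi Y\|_1^2=t\,e^{-D^*_{1/2}(\varrho'\|\sigma_n)}\ge t\,e^{-D_2^*(\varrho'\|\sigma_n)}=\frac{t^3}{Q_2(\Pi\varrho\Pi)}.\qquad\square
$$

We next define the random codewords in the binding case. Let $\tau^0$ attain the minimum in (III.1), let $\tau^*$ attain the maximum in (III.3), and fix a small constant $\eta>0$. Put
$$
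\tau:=(1-2\eta-\varepsilon)\tau^0+\eta\tau^1+\eta\tau^*+\varepsilon\tau^+ .
$$
Let $\Omega$ be the Euclidean space of families $\omega=(\omega_x)$ of self-adjoint operators such that
$$
\omega_x=\Theta_x\omega_x\Theta_x,\qquad\sum_x\operatorname{Tr}\omega_x=0,\qquad\sum_xg(x)\operatorname{Tr}\omega_x=0 .
$$
Draw $\omega$ uniformly from a fixed ball around $0$ in $\Omega$, small enough that $\pm\omega_x\le\tau_x^+/2$. Then $\tau^\omega:=\tau+\varepsilon\omega$ satisfies
$$
\tau^\omega\in\mathcal T,\qquad\tfrac12\tau_x\le\tau^\omega_x\le\tfrac32\tau_x,\qquad\|\bar\tau^\omega-\sigma\|_1=O(\varepsilon).
\tag{IV.4}
$$

Write $P_\omega:=P_{\tau^\omega}$. In case (CC), let $\mathcal A_n':=\mathcal A_n$. In case (CO), let $\mathcal A'_n:=\{\underline x:-K\le g(\underline x)\le0\}$ with a large constant $K$. Uniformly in $\omega$,
$$
P_\omega^{\otimes n}(\mathcal A_n')\gtrsim n^{-r/2}.
\tag{IV.5}
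$$
In case (CC) this follows from Stirling's formula. In case (CO) it follows from the Berry–Esseen theorem, since $g$ has mean zero and variance $\asymp1$ under $P_\omega$.

Given $\omega$, draw $\underline x$ from $P_\omega^{\otimes n}$ conditioned on $\mathcal A_n'$, and put
$$
V:=\tau^\omega_{\underline x}\big/P_\omega^{\otimes n}(\underline x).
$$
This is a random state supported in $\Theta_{\underline x}$. The next lemma compares its mean with $\sigma_n$. For related second-moment comparisons between classical permutation mixtures and product distributions, see [11].

**Lemma IV.4.** *We have $Q_2(\mathbb EV)\lesssim1/\Delta_n$.*

**Proof.** *Step 1: reduction to a random walk.* Let $\omega'$ be an independent copy of $\omega$, and define
$$
J^{\omega\omega'}(x,y):=\operatorname{Tr}\sigma^{-1/2}\tau_x^\omega\sigma^{-1/2}\tau_y^{\omega'}\ge0,\qquad J:=J^{00}.
$$
By (IV.4), $J^{\omega\omega'}\asymp J$ entrywise. The total mass of $J^{\omega\omega'}$ is $1+O(1/n)$, because $\bar\tau^\omega-\sigma$ and $\bar\tau^{\omega'}-\sigma$ are traceless and of size $O(\varepsilon)$.

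Let $(x_i,y_i)$, $i\le n$, be i.i.d. with law proportional to $J^{\omega\omega'}$, and put
$$
\xi_i:=\big(g(x_i)+g(y_i),\ g(x_i)-g(y_i)\big)\in\mathbb V\oplus\mathbb V.
$$
Since $g(\underline x)=O(1)$ on $\mathcal A'_n$, (IV.5) gives, for a constant $K_1$,
$$
Q_2(\mathbb EV)\lesssim n^r\,\mathbb E_{\omega,\omega'}\Pr\Big[\big|\textstyle\sum_i\xi_i\big|\le K_1\Big].
\tag{IV.6}
$$

Distributions with comparable entries have comparable covariances. Hence the matrix $H$ of Lemma II.2 is comparable to its value at $\omega=\omega'=0$. As $J$ is symmetric, that value is a direct sum $H_+\oplus H_-$. Cauchy–Schwarz gives $J(x,x)\ge P_\tau(x)^2\ge\eta^2P_{\tau^1}(x)^2$, and therefore $H_+\gtrsim nI$. Moreover,
$$
\langle a,H_-a\rangle\asymp|a|^2+n\sum_{x,y}J(x,y)\langle a,g(x)-g(y)\rangle^2 .
$$

*Step 2: the random drift.* Put $E_y:=\sigma^{-1/2}\tau_y\sigma^{-1/2}$, so that $\sum_yE_y=I+O(\varepsilon)$. Define $\widehat C_a$ and a linear map $L:\Omega\to\mathbb V$ by
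$$
\widehat C_a:=\sum_y\langle a,g(y)\rangle E_y,\qquad\langle a,L\omega\rangle:=\sum_x\operatorname{Tr}\omega_x\widehat C_a .
$$
Let $\mu_-$ be the mean of the second component of $\xi_i$. The symmetry of $J$ gives
$$
\langle a,n\mu_-\rangle=\sqrt n\sum_{x,y}\langle a,g(x)-g(y)\rangle\operatorname{Tr}(\omega_x-\omega'_x)E_y+O(|a|).
$$
Since $\sum_xg(x)\operatorname{Tr}(\omega_x-\omega'_x)=0$, this says that $n\mu_-=\sqrt n\,L(\omega'-\omega)+O(1)$.

Put $T:=\sqrt n\,H_-^{-1/2}L$. The vector $\omega'-\omega$ has bounded support and bounded density in $\Omega$. So for any constant $c_0>0$,
$$
\mathbb E\,e^{-c_0|T(\omega'-\omega)|}\lesssim\int_\Omega e^{-c_0(|z|^2+|Tz|^2)^{1/2}}dz\asymp\det(I+TT^*)^{-1/2}.
$$
The resulting bound is trivial if $\Omega=\{0\}$. Applying Lemma II.2 in (IV.6), we get
$$
Q_2(\mathbb EV)\lesssim n^{r/2}\det(H_-+nLL^*)^{-1/2}\asymp(\det\mathfrak q)^{-1/2},
\tag{IV.7}
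$$
where
$$
\mathfrak q(a):=\frac{|a|^2}n+\sum_{x,y}J(x,y)\langle a,g(x)-g(y)\rangle^2+|L^*a|^2 .
$$

*Step 3: comparison with $w_\tau$.* On the self-adjoint operators $C$ with $\operatorname{Tr}\sigma C=0$, consider the linear map sending $C$ to the functional $\omega\mapsto\sum_x\operatorname{Tr}\omega_xC$ on $\Omega$. This map does not depend on $n$, and its kernel is $\mathcal N$. Indeed, the functional vanishes exactly when $\Theta_xC\Theta_x=(t+\langle a,g(x)\rangle)\Theta_x$ for some $t$ and $a$, and pairing with $\tau^0$ gives $t=0$.

We have $\operatorname{Tr}\sigma\widehat C_a=\langle a,\mathbb E_\tau g\rangle=0$. Hence the orthogonal projection $\widetilde C_a$ of $\widehat C_a$ onto $\mathcal N$ satisfies
$$
\|\widetilde C_a-\widehat C_a\|_2\lesssim|L^*a|,\qquad\|\widetilde C_a\|_2\lesssim|a|.
$$
For real $t_y$, the operator Cauchy–Schwarz inequality gives $(\sum_yt_yE_y)^2\le\|\sum_yE_y\|\sum_yt_y^2E_y$. Take $t_y=\langle a,g(y)-g(x)\rangle$, for which $\sum_yt_yE_y=\widehat C_a-\langle a,g(x)\rangle I+O(\varepsilon|a|)$. Multiplying by $\tau_x$, taking traces and summing over $x$, we obtain
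$$
\sum_x\operatorname{Tr}\tau_x\big(\widetilde C_a-\langle a,g(x)\rangle I\big)^2\lesssim\mathfrak q(a).
\tag{IV.8}
$$

Finally, consider the quadratic form
$$
\mathfrak z(C,a):=\sum_x\operatorname{Tr}\tau_x\big(C-\langle a,g(x)\rangle I\big)^2+\frac1n\|C\|_2^2
$$
on $\mathcal N\oplus\mathbb V$. By (IV.8), and by the definition of $a_C$, respectively,
$$
\mathfrak z(C+\widetilde C_a,a)\lesssim\|C\|_2^2+\mathfrak q(a),\qquad
\mathfrak z(C,a+a_C)=w_\tau(C)+\frac1n\|C\|_2^2+\mathbb E_\tau\langle a,g\rangle^2 .
$$
Both substitutions are linear with determinant $1$. Since $\mathbb E_\tau\langle a,g\rangle^2\gtrsim|a|^2$ and $w_\tau\ge\eta w_{\tau^*}$, it follows that
$$
\det\mathfrak q\gtrsim\det\mathfrak z\gtrsim\det(w_\tau+n^{-1}\mathrm{id})\gtrsim\Delta_n^2 .
$$
Together with (IV.7), this proves the lemma. $\square$

**Proposition IV.5.** *If $R>R_{\rm cr}$, then $MP_s^*(n,M)\gtrsim\Delta_ne^{n\chi_\infty}$, uniformly in $M\ge e^{nR}$.*

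**Proof.** Write $R_{\rm cr}=S(\sigma)-S_0$, where $S_0=\sum_xP_{\tau^0}(x)\,S(\tau_x^0/P_{\tau^0}(x))$. Choose $b_1>S(\sigma)$ and $b_2<S_0$ with $b_1-b_2<R$. For $u>0$, consider the continuous functions
$$
f_1(\tau'):=e^{-ub_1}\operatorname{Tr}\bar\tau'\sigma^{-u},\qquad f_2(\tau'):=e^{ub_2}\sum_{x:\,\tau'_x\ne0}P_{\tau'}(x)^{-u}\operatorname{Tr}(\tau'_x)^{1+u}
$$
on $\mathcal F$. At $\tau'=\tau^0$ and $u=0$, both equal $1$ and have negative $u$-derivative. We can therefore fix $u>0$ and a neighbourhood of $\tau^0$ on which both are bounded by a constant less than $1$.

In the binding case, choose $\eta$ so small that all $\tau^\omega$ lie in this neighbourhood for large $n$, and let $(\underline x,V)$ be as above.

In the non-binding case, define $(\underline x,V)$ in the same way with $\tau^\omega:=\tau^0$ and $\mathcal A'_n:=\mathcal A_n$. As $\mathbb E_{\tau^0}g\le0$, the conditioning event has probability $\gtrsim1$. Thus $\mathbb EV\lesssim\sigma_n$, and the conclusion of Lemma IV.4 holds again. Moreover, $\lambda g(\underline x)=0$ almost surely.

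In both cases, (IV.1) gives almost surely
$$
W_{\underline x}\gtrsim e^{n\chi_\infty}\sigma_n^{1/2}\Theta_{\underline x}\sigma_n^{1/2}.
\tag{IV.9}
$$
Let $\Pi:=\{\sigma_n\ge e^{-nb_1}\}$ and $\widetilde V:=V\{V\le e^{-nb_2}\}$. Then
$$
1-\operatorname{Tr}\Pi\widetilde V\le e^{-nub_1}\operatorname{Tr}V\sigma_n^{-u}+e^{nub_2}\operatorname{Tr}V^{1+u}.
$$
Given $\omega$, and without conditioning on $\mathcal A'_n$, the right-hand side has expectation $f_1(\tau^\omega)^n+f_2(\tau^\omega)^n$. Conditioning costs at most a polynomial factor. Hence $\mathbb E\operatorname{Tr}\Pi\widetilde V\to1$.

Take $M$ independent copies $(\underline x_m,\widetilde V_m)$, each with its own $\omega$. Put $\varrho_m:=\widetilde V_m/M$ and $\varrho:=\sum_m\varrho_m$. By independence and Lemma IV.4,
$$
\mathbb E\,Q_2(\Pi\varrho\Pi)\le\frac1M\,\mathbb E\,Q_2(\Pi\widetilde V\Pi)+Q_2(\mathbb EV)\le\frac{e^{n(b_1-b_2)}}M+Q_2(\mathbb EV)\lesssim\frac1{\Delta_n}.
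$$
The Cauchy–Schwarz and Jensen inequalities now give
$$
\mathbb E\,\frac{(\operatorname{Tr}\Pi\varrho)^3}{Q_2(\Pi\varrho\Pi)}\ge\frac{(\mathbb E\operatorname{Tr}\Pi\varrho)^3}{\mathbb E\,Q_2(\Pi\varrho\Pi)}\gtrsim\Delta_n .
$$
For some realization, Lemma IV.3 and (IV.9) yield the required code. $\square$

**Remark IV.6.** Take $M\ge\max\{|\mathcal A_n|,e^{nR}\}$ and use (II.1). Theorem IV.1 then gives the max-Rényi radius of the set of admissible outputs up to a bounded term:
$$
\min_{\sigma'}\max_{\underline x\in\mathcal A_n}D^*_\infty(W_{\underline x}\|\sigma')=n\chi_\infty+\log\Delta_n+O(1),
$$
where $\sigma'$ ranges over states on $\mathcal H^{\otimes n}$. Equivalently, the optimal probability of identifying a uniformly random admissible word is $\asymp\Delta_ne^{n\chi_\infty}/|\mathcal A_n|$.

It remains to evaluate $\Delta_n$. In the binding case, let
$$
\mathcal N_1:=\{C\in\mathcal N:\ C\Theta_x=\langle a_C,g(x)\rangle\Theta_x\text{ for all }x\},\qquad d_1:=\dim\mathcal N_1 .
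$$
By (III.2), $\mathcal N_1\subseteq\ker w_\tau$ for every $\tau\in\mathcal T$, and $\mathcal N_1=\ker w_{\tau^+}$.

**Lemma IV.7.** *For a classical channel with a diagonal center and a binding constraint, $\Delta_n\asymp n^{-d_1/2}$.*

**Proof.** The $\Theta_x$ are diagonal. Hence the diagonal part $C'$ of any $C\in\mathcal N$ lies in $\mathcal N_1$, with $a_{C'}=a_C$. For $\tau\in\mathcal T_\varepsilon$, (III.2) gives
$$
w_\tau(C)=w_\tau(C-C')=\operatorname{Tr}\bar\tau(C-C')^2\gtrsim\operatorname{dist}(C,\mathcal N_1)^2 .
$$
So $w_\tau$ has $d_1$ zero eigenvalues, and the others are $\asymp1$. $\square$

### B. Constant compositions

In case (CC), the functions $\langle a,g\rangle$ are precisely those with $P$-mean zero. All $\Theta_x$ are non-zero, and their ranges span $\mathcal H$. Join $x$ and $y$ by an edge if $\Theta_x\Theta_y\ne0$. Then $\mathcal N_1$ corresponds to the mean-zero functions that are constant on the connected components of this graph. Thus $d_1+1$ is the number of components.

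By (III.2), all $\tau\in\mathcal T_0$ give the same form,
$$
w_0(C)=\operatorname{Tr}\sigma C^2-\mathbb E_P\langle a_C,g\rangle^2 .
$$
Let $d_2:=\dim\ker w_0$, so that $d_2\ge d_1$.

**Theorem IV.8.** *In case (CC), relation (I.2) holds for every $R>R_{\rm cr}$ with*
$$
\kappa=\frac{d_1+d_2}4 .
$$
*Every non-negative multiple of $1/4$ occurs. The values for classical channels are exactly the non-negative multiples of $1/2$.*

**Proof.** Let $\varepsilon=n^{-1/2}$ and $\tau\in\mathcal T_\varepsilon$. Since $P_\tau=P$, (III.2) gives $|w_\tau(C)-w_0(C)|\le\varepsilon\|C\|_2^2$. Thus the $d_1$ smallest eigenvalues of $w_\tau$ vanish, the next $d_2-d_1$ are at most $\varepsilon$, and the rest are $O(1)$.

These orders are attained by $\tau=(1-\frac\varepsilon2)\tau^0+\frac\varepsilon2\tau^+\in\mathcal T_\varepsilon$, for which $w_\tau\ge\frac12(w_0+\varepsilon w_{\tau^+})$. Hence $\Delta_n^2\asymp\varepsilon^{2d_1}\varepsilon^{d_2-d_1}$, which gives the formula for $\kappa$.

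For classical channels, Lemma IV.7 gives $\kappa=d_1/2$. A constant channel has $d_1=0$, and the noiseless channel with $k$ letters has $d_1=k-1$.

To obtain the odd multiples of $1/4$, let $k\ge1$ and $d=k+2$. Take $\mathcal X=\{+,-,0,1,\dots,k-1\}$ with $P$ uniform, and let $(e_x)_{x\in\mathcal X}$ be an orthonormal basis of $\mathcal H$. With $f=(e_++e_-)/\sqrt2$, put
$$
W_0=\tfrac12\big(|e_0\rangle\langle e_0|+|f\rangle\langle f|\big),\qquad W_x=|e_x\rangle\langle e_x|\quad(x\ne0).
\tag{IV.10}
$$
For $\sigma=I/d$ and $\ell(x)=\log(d/\operatorname{rank}W_x)$, the operator $A_x=\Theta_x$ is the support projection of $W_x$. The family $\tau_x=|e_x\rangle\langle e_x|/d$ lies in $\mathcal T_0$, so this is a center. The graph has $k$ components, so $d_1=k-1$.

Evaluating (III.2) at this family shows that $\ker w_0$ consists of the diagonal elements of $\mathcal N$. These are the traceless diagonal $C$ with $C_{++}+C_{--}=2C_{00}$. Hence $d_2=k$ and $\kappa=(2k-1)/4$. $\square$

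**Example IV.9.** For $k=1$, (IV.10) is a qutrit channel with three inputs, $\chi_\infty=\log3-\frac13\log2$ and $\kappa=1/4$. Suppose that $n/3$ copies of each output state are arranged in uniformly random order. By Remark IV.6, the optimal probability of identifying the arrangement is $\asymp n^{3/4}2^{-n/3}$. Dephasing $W_0$ in the basis $(e_x)$ preserves $\sigma$ and $\chi_\infty$, but gives $\kappa=1$ and probability $\asymp2^{-n/3}$.

### C. Cost constraint

With a fixed composition, the second term in (III.2) is constant, and this forces the powers to be multiples of $1/4$. Under a cost constraint this term can vary, and many more powers become possible.

**Theorem IV.10.** *In case (CO), there is a number*
$$
\kappa\in\big(\mathbb Q\cap[0,\tfrac14]\big)\cup\{\tfrac12\}
$$
*such that (I.2) holds for every $R>R_{\rm cr}$. Every number in this set occurs for a channel with invertible outputs, costs in $\{0,1,2\}$, and threshold $1$. The values for classical channels are exactly $0$ and $1/2$.*

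**Proof.** *Possible values.* If the constraint is not binding, or if $\mathcal N=\{0\}$, then $\kappa=0$. Otherwise, define for $\varepsilon\ge0$
$$
\nu(\varepsilon):=\max_{\tau\in\mathcal T_\varepsilon}\ \min_{C\in\mathcal N,\ \|C\|_2=1}w_\tau(C).
$$
The subspace $\{C:a_C=0\}$ has codimension at most one in $\mathcal N$. On it, $w_\tau(C)=\operatorname{Tr}\bar\tau C^2\gtrsim\|C\|_2^2$ for $\tau\in\mathcal T_\varepsilon$ and small $\varepsilon$. So all eigenvalues of $w_\tau$ except possibly the smallest are $\asymp1$, and
$$
\Delta_n^2\asymp\nu(n^{-1/2})+n^{-1}.
\tag{IV.11}
$$

The function $\nu$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. By the Puiseux expansion of semialgebraic functions [3], either $\nu$ vanishes near $0$, or $\nu(\varepsilon)\asymp\varepsilon^\beta$ as $\varepsilon\searrow0$ for some rational $\beta\ge0$.

In the first case, $\kappa=1/2$. In the second case, the inclusion $(1-t)\mathcal T_0+t\mathcal T_\varepsilon\subseteq\mathcal T_{t\varepsilon}$ gives $\nu(t\varepsilon)\ge t\nu(\varepsilon)$ for $t\in[0,1]$. Hence $\beta\le1$, and $\kappa=\beta/4\le1/4$. For classical channels, Lemma IV.7 leaves only $0$ and $1/2$.

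*Channels with prescribed $\sigma$ and $\Theta_x$.* Suppose we are given an invertible state $\sigma$, projections $\Theta_x\ne I$, and $g:\mathcal X\to\{-1,0,1\}$. Choose $\lambda>0$ with $e^{-3\lambda}>\max_x\operatorname{Tr}\sigma\Theta_x$, and put $\ell(x):=2\lambda+\lambda g(x)$. There are $t_x\in(0,1)$ such that
$$
A_x:=\Theta_x+t_x(I-\Theta_x)\qquad\text{satisfies}\qquad\operatorname{Tr}\sigma A_x=e^{-\ell(x)}.
$$
Then $W_x:=e^{\ell(x)}\sigma^{1/2}A_x\sigma^{1/2}$ are invertible states. With $\gamma=g+1$ and $c=1$, the triple $(\sigma,\lambda,2\lambda)$ is a center as soon as $\mathcal T_0\neq\emptyset$.

For example, take two letters with $g(\pm)=\pm1$, orthogonal rank-one projections $\Theta_\pm$ on $\mathbb C^2$, and $\sigma=I/2$. This gives a classical channel with $d_1=1$, so $\kappa=1/2$. The value $0$ occurs for any channel with $\gamma\equiv0$ and $c=1$.

*A channel with $\kappa=p/(4q)$.* Let $1\le p\le q$ be integers, with $q\ge2$. Let $\mathcal H$ have dimension $d=3q+2$, with orthonormal basis
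$$
e_+,\quad e_-,\quad e_{j1},\ e_{j2},\ e_{j3}\quad(1\le j\le q),
$$
and write $\Pi_y=|e_y\rangle\langle e_y|$. With $N=4q+2$, put
$$
\sigma:=\frac1N\Big(\Pi_++\Pi_-+\sum_{j=1}^q(\Pi_{j1}+\Pi_{j2}+2\Pi_{j3})\Big).
$$
Define an injective linear map $\Psi$ on vectors $v=(v_0,\dots,v_q)\in\mathbb C^{q+1}$ by
$$
\Psi v:=v_p(e_++e_-)+2\sum_{j=1}^qv_je_{j1}+\sum_{j=1}^{q-1}\big[(v_{j-1}-v_{j+1})e_{j2}+(v_{j-1}+v_{j+1})e_{j3}\big].
$$
We apply the preceding construction with three kinds of letters.

1. Two letters with $\Theta_x=\Pi_\pm$ and $g=\pm1$.
2. For each $j\le q$, each $i\in\{1,2\}$ and each sign, a letter with $g=0$ whose $\Theta_x$ projects onto the line through $e_{ji}\pm e_{j3}$.
3. For each of the $2^d$ diagonal sign matrices $U$, a letter with $g=0$ whose $\Theta_x$ projects onto the range of $U\Psi$.

The operator $C_*:=\Pi_+-\Pi_-$ satisfies $\Theta_xC_*\Theta_x=g(x)\Theta_x$ for all these letters. We show that $\nu(\varepsilon)\asymp\varepsilon^{p/q}$. By (IV.11), this completes the proof.

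*Lower bound on $\nu$.* For $\varepsilon\in[0,1]$, let $v_0=1$, $v_j=\varepsilon^{j/(2q)}$ for $j\ge1$, and $\psi=\Psi v$. Put $\eta=1/(8N)$ and $m_y:=1/N-\eta|\psi_y|^2>0$. To the three kinds of letters assign, respectively, the operators
$$
m_\pm\Pi_\pm,\qquad\tfrac12m_{ji}\,|e_{ji}\pm e_{j3}\rangle\langle e_{ji}\pm e_{j3}|,\qquad\eta2^{-d}\,U|\psi\rangle\langle\psi|U .
$$
The off-diagonal entries cancel in their sum. Since $v_j^2=v_{j-1}v_{j+1}$ for $1\le j<q$, the sum equals $\sigma-4\eta\varepsilon\,\Pi_{q3}$. Also $m_+=m_-$. After normalization we therefore obtain some $\tau\in\mathcal T_\varepsilon$. The case $\varepsilon=0$ shows that we have a center and that the constraint is binding.

We have $w_\tau(C_*)\ge2\eta\,\varepsilon^{p/q}$. Every $C\in\mathcal N$ has the form $aC_*+C'$ with $a_{C'}=0$, and then $C'_{++}=C'_{--}=0$. As $\bar\tau$ is diagonal, (III.2) gives
$$
w_\tau(C)=a^2w_\tau(C_*)+\operatorname{Tr}\bar\tau C'^2\gtrsim\varepsilon^{p/q}\|C\|_2^2 .
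$$
Hence $\nu(\varepsilon)\gtrsim\varepsilon^{p/q}$.

*Upper bound on $\nu$.* Let $0<\varepsilon\le1$ and $\tau\in\mathcal T_\varepsilon$. Summing over the letters of the third kind, we can write $\sum_UU\tau_UU=\Psi G\Psi^*$ with $G\ge0$. Since $\Psi$ is injective, $\|G\|=O(1)$. Moreover, $w_\tau(C_*)=2G_{pp}$.

The operator $Y_j:=\Pi_{j1}+\Pi_{j2}-\Pi_{j3}$ has expectation zero in $\sigma$, and $\Theta_xY_j\Theta_x=0$ for letters of the first two kinds. Thus $\operatorname{Tr}\bar\tau Y_j\le\varepsilon$ reads
$$
4\big(G_{jj}-\operatorname{Re}G_{j-1,j+1}\big)\le\varepsilon\quad(1\le j<q),\qquad4G_{qq}\le\varepsilon .
$$
This is a variant of the chains of semidefinite constraints used by Sturm [18]. Put $y_j:=G_{jj}+\varepsilon$. Positivity of $G$ gives
$$
y_j\le\sqrt{G_{j-1,j-1}G_{j+1,j+1}}+2\varepsilon\le2\sqrt{y_{j-1}y_{j+1}}\qquad(1\le j<q).
$$
So the sequence $\log y_j+j^2\log2$ is convex. Since $y_0\lesssim1$ and $y_q\le2\varepsilon$, we get
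$$
G_{pp}\le y_p\lesssim y_0^{1-p/q}\,y_q^{p/q}\lesssim\varepsilon^{p/q}.
$$
Hence $\nu(\varepsilon)\lesssim\varepsilon^{p/q}$. $\square$

## Appendix A: Perturbation of a contraction

**Proof of Lemma II.1.** Choose $\theta\in(0,1)$ with $A\le\Theta+(1+\theta)^{-1}(I-\Theta)$. For a unit vector $\psi$, write $A^{1/2}\psi=\varphi+\xi$, where $\varphi=\Theta\psi$ and $\Theta\xi=0$. Then $\|\varphi+\xi\|^2\le1-\theta\|\xi\|^2$.

Put $u:=\max\{\|Z\varphi\|,\|Z^*\varphi\|\}$. By assumption, $\langle\varphi,Y\varphi\rangle\ge u^2/\delta_0-y^2$. Hence $\psi':=e^{-Y}A^{1/2}\psi$ satisfies
$$
\begin{aligned}
\|\psi'\|^2&\le1-\theta\|\xi\|^2-2\langle\varphi,Y\varphi\rangle+O(y\|\xi\|+y^2)\\
&\le1-\frac\theta2\|\xi\|^2-\frac{2u^2}{\delta_0}+O(y^2).
\end{aligned}
\tag{A.1}
$$

Write $\psi'=\varphi+\xi'$, so that $\|\xi'\|^2\le2\|\xi\|^2+O(y^2)$. Let
$$
N:=e^{Z^*}e^Z-I=\sum_{j+k\ge1}\frac{(Z^*)^jZ^k}{j!\,k!}.
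$$
The terms with $j+k=1$ have zero expectation in $\varphi$. For $\|Z\|\le1$ we therefore have
$$
|\langle\varphi,N\varphi\rangle|\le e^2u^2,\qquad\|N\varphi\|\le e^2u,\qquad\|N\|\le e^2\|Z\| .
$$
If $\delta_0\le\theta/(8e^2)$, it follows that
$$
\langle\psi',N\psi'\rangle\le e^2\big(u^2+2u\|\xi'\|+\delta_0\|\xi'\|^2\big)\le K_\theta u^2+\frac\theta2\|\xi\|^2+O(y^2),
\tag{A.2}
$$
where $K_\theta$ depends only on $\theta$. Require also that $\delta_0\le2/K_\theta$. Adding (A.1) and (A.2) gives $\|e^Z\psi'\|^2\le1+O(y^2)$. $\square$

## Appendix B: A small-ball estimate with drift

**Proof of Lemma II.2.** All constants in this proof depend only on $k$ and $K$. Put $S_n=\sum_i\xi_i$ and $\delta=1/(2K)$. Esseen's concentration inequality [9] states that
$$
\Pr[|S_n|\le K]\lesssim\int_{|t|\le\delta}\big|\mathbb Ee^{\mathrm i\langle t,S_n\rangle}\big|\,dt .
$$
For $|t|\le\delta$ and an independent copy $\xi_1'$ of $\xi_1$,
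$$
\big|\mathbb Ee^{\mathrm i\langle t,\xi_1\rangle}\big|^2=\mathbb E\cos\langle t,\xi_1-\xi_1'\rangle\le1-\tfrac12\langle t,\Sigma t\rangle .
$$
Consequently,
$$
\Pr[|S_n|\le K]\lesssim\int_{\mathbb R^k}e^{-\langle t,Ht\rangle/4}dt\lesssim(\det H)^{-1/2}.
\tag{B.1}
$$

Choose $\theta\in\mathbb R^k$ with $\langle\theta,H\theta\rangle\le1$ and $\langle\theta,n\mu\rangle=-|H^{-1/2}n\mu|$. Then $|\theta|\le1$, and
$$
\mathbb Ee^{\langle\theta,S_n\rangle}\le\exp\big(\langle\theta,n\mu\rangle+O(n\langle\theta,\Sigma\theta\rangle)\big)\lesssim e^{-|H^{-1/2}n\mu|}.
$$
Let $\Pr_\theta$ be the law obtained by tilting each $\xi_i$ with a density proportional to $e^{\langle\theta,\xi_i\rangle}$. This density is bounded above and below by positive constants, so the tilted covariance is comparable to $\Sigma$. Finally,
$$
\Pr[|S_n|\le K]\le e^K\,\mathbb Ee^{\langle\theta,S_n\rangle}\,{\Pr}_\theta[|S_n|\le K].
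$$
Applying (B.1) to the tilted law proves the lemma. $\square$

## Appendix C: Identification of the critical rate

**Proof of Proposition III.2.** Letting $\alpha\to\infty$ in (I.1), and using $\chi_\alpha\le\chi_\infty$, gives $\mathrm{sc}(R)\ge R-\chi_\infty$. For $R>R_{\rm cr}$, Proposition IV.5 provides codes with exponent $R-\chi_\infty$. The converse of [15] then gives $\mathrm{sc}(R)\le R-\chi_\infty$. Equality at $R_{\rm cr}$ follows by continuity.

Now let $R<R'<R_{\rm cr}$. The objective in (III.1) is continuous and convex on $\mathcal F$, and
$$
R_{\rm cr}=\min_{\tau\in\mathcal F}\ \sup_{B,\,b}\Big\{\sum_xD(\tau_x\|P_\tau(x)\sigma)+\operatorname{Tr}\bar\tau B+\langle b,\mathbb E_\tau g\rangle\Big\}.
$$
Here $B$ ranges over self-adjoint operators with $\operatorname{Tr}\sigma B=0$. The vector $b$ ranges over $\mathbb V$, except that $b\ge0$ in case (CO) with $\lambda=0$. By the minimax theorem, there are such $B$ and $b$ with
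$$
D(V\|\sigma)+\operatorname{Tr}VB+\langle b,g(x)\rangle\ge R'
\tag{C.1}
$$
for every $x$ and every state $V$ supported in $\Theta_x$.

For small $u>0$, consider the state $\sigma_u:=\sigma^{1/2}(I+uB)\sigma^{1/2}$. We have
$$
(1-u)D^*_{1/u}(W_x\|\sigma_u)=\ell(x)+u\log\operatorname{Tr}Y_u^{1/u},
$$
where
$$
Y_u:=A_x^{1/2}\sigma^{1/2}\sigma_u^{u-1}\sigma^{1/2}A_x^{1/2}=A_x+uA_x^{1/2}(\log\sigma-B)A_x^{1/2}+O(u^2).
$$
By $t\le e^{t-1}$ and the Gibbs variational principle,
$$
\log\operatorname{Tr}Y_u^{1/u}\le\max_{V\text{ state}}\Big\{S(V)+\frac1u\operatorname{Tr}V(Y_u-I)\Big\}.
$$
As $u\searrow0$, the right-hand side tends to the maximum of $-D(V\|\sigma)-\operatorname{Tr}VB$ over states supported in $\Theta_x$, or to $-\infty$ if $\Theta_x=0$. Thus (C.1) gives, for every $x$,
$$
(1-u)D^*_{1/u}(W_x\|\sigma_u)\le\chi_\infty+\langle\lambda+ub,g(x)\rangle-uR'+o(u).
$$
For small $u$ we have $\lambda+ub\in\Lambda$. Averaging over any $Q\in\mathcal P$ therefore yields $(1-u)\chi_{1/u}\le\chi_\infty-uR'+o(u)$. Hence, for small $u$,
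$$
\mathrm{sc}(R)\ge(1-u)(R-\chi_{1/u})\ge R-\chi_\infty+u(R'-R)-o(u)>R-\chi_\infty .\qquad\square
$$

## References

[1] Y. Altuğ and A. B. Wagner. Refinement of the random coding bound. *IEEE Trans. Inf. Theory*, 60(10):6005–6023, 2014.

[2] D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] H.-C. Cheng and L. Gao. On strong converse theorems for quantum hypothesis testing and channel coding. arXiv:2403.13584, 2024.

[5] H.-C. Cheng, E. P. Hanson, N. Datta, and M.-H. Hsieh. Duality between source coding with quantum side information and c-q channel coding. arXiv:1809.11143, 2018.

[6] H.-C. Cheng and B. Nakiboğlu. Refined strong converse for the constant composition codes. arXiv:2002.11414, 2020.

[7] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inf. Theory*, 41(1):26–34, 1995.

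[8] G. Dueck and J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory*, 25:82–85, 1979.

[9] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5:210–216, 1966. For the form used here, see T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006, Lemma 7.17.

[10] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39(1):42–47, 1953.

[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[12] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

[13] S. Llorens, G. Sentís, and R. Muñoz-Tapia. Quantum multi-anomaly detection. *Quantum*, 8:1452, 2024.

[14] M. Mosonyi and T. Ogawa. Strong converse exponent for classical-quantum channel coding. *Commun. Math. Phys.*, 355(1):373–426, 2017.

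[15] M. Mosonyi and T. Ogawa. Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions. *IEEE Trans. Inf. Theory*, 67(3):1668–1698, 2021. arXiv:1811.10599.

[16] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel. On quantum Rényi entropies: a new generalization and some properties. *J. Math. Phys.*, 54:122203, 2013.

[17] H. Nagaoka. Strong converse theorems in quantum information theory. *Proceedings of ERATO Workshop on Quantum Information Science*, page 33, 2001.

[18] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.

[19] J. Tyson. Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds. *J. Math. Phys.*, 50:032106, 2009.

[20] H. P. Yuen, R. S. Kennedy, and M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inf. Theory*, 21(2):125–134, 1975.
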